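# Subspace detection with sparse representations: a proof by the triangle inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fawzi and Frossard proved that any finite family of disjoint subspaces admits a finite dictionary, of explicitly bounded size, in which ℓ₁ sparse coding represents each point by atoms of its own subspace. We give a short, self-contained proof, for the same dictionary and with the same bound. Apart from the usual count of the points of a net, it consists of two applications of the triangle inequality to the optimal coding cost. It needs neither the orthonormal expansions of the original proof nor the linear programming duality and polar bodies of later ones.**

## I. Introduction

High-dimensional data often lie on a union of low-dimensional subspaces. A popular way to classify such a datapoint is to compute its sparse representation in a redundant dictionary and look at which atoms are active [2]. Fawzi and Frossard [1] gave a theoretical basis to this approach. Their main result [1, Theorem 2] provides a finite dictionary for which ℓ₁ sparse coding never activates an atom of a wrong subspace, however small the angles between the subspaces are. (Their companion result for ℓ₀ coding is a short dimension count, which we do not revisit.)

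The original proof builds a cheaper representation coefficient by coefficient. The simplest later route that we know is a recovery theorem of You and Vidal [3], which compares two auxiliary linear programs with the help of strong duality. In this paper, we work instead with one norm, the optimal coding cost in the whole dictionary. A first triangle inequality bounds this norm on a subspace in terms of itself. A second shows that projecting onto the subspace would improve any representation that uses a wrong atom.

Section II sets up the problem and Section III contains the proof. Section IV compares it with earlier proofs and credits its ingredients. Section V gives two variations and an open question.

## II. Problem formulation

Let $\mathcal W_1,\dots,\mathcal W_L$ be nonzero subspaces of $\mathbb R^n$ of dimension at most $\delta_{\max}$. They are assumed *disjoint*, meaning that $\mathcal W_i\cap\mathcal W_k=\{0\}$ for $i\ne k$. Let $\kappa$ be the largest value of $|\langle\mathbf u,\mathbf v\rangle|$ over unit vectors taken from two different subspaces, with $\kappa=0$ if $L=1$. Disjointness and compactness give $\kappa<1$.

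A *dictionary* $\mathbf D$ is a matrix whose columns $\mathbf d_j$, the *atoms*, are unit vectors in $\bigcup_i\mathcal W_i$. The *cost* of a vector $\mathbf x$ in the span of the atoms is

$$\|\mathbf x\|_{\mathbf D}=\min\{\|\mathbf c\|_1:\ \mathbf x=\mathbf D\mathbf c\},$$

and any minimizer $\mathbf c$ is called an *ℓ₁ code* of $\mathbf x$. Since representations can be added and rescaled, the cost is a norm on this span. Each atom has cost at most $1$.

**Property 1** (**D**-subspace detection property, or **D**-SDP [1]). *For every $i$ and every $\mathbf x\in\mathcal W_i$, the point $\mathbf x$ has an ℓ₁ code, and each of its ℓ₁ codes satisfies $c_j=0$ whenever $\mathbf d_j\notin\mathcal W_i$.*

**Problem 1.** *Given disjoint subspaces, find a finite dictionary with the **D**-SDP and bound its size.*

As explained in [1], a solution yields a classifier when the subspaces are divided into two classes. Nonnegative coding in $[\mathbf D,-\mathbf D]$ returns the positive and negative parts of an ℓ₁ code. With weight $-1$ on the atoms of the first class and $+1$ on those of the second, the sign of the weighted sum of these features gives the class of every nonzero datapoint.

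## III. The ℓ₁ sparse coding mapping

### A. Counterexample

A variant of an example in [1] shows why one basis per subspace is not enough. In $\mathbb R^3$, let $\mathbf u=(\mathbf e_1+\mathbf e_2)/\sqrt2$. Take the plane with atoms $\mathbf e_1,\mathbf e_2$ and the two lines with atoms $\mathbf f_\pm=(4\mathbf u\pm3\mathbf e_3)/5$. The point $4\mathbf u/5=(\mathbf f_++\mathbf f_-)/2$ has cost at most $1$, whereas its expansion in $\mathbf e_1,\mathbf e_2$ has ℓ₁ norm $4\sqrt2/5>1$. The **D**-SDP therefore fails.

The offending point is the projection of $\mathbf f_\pm$ onto the plane. We will show that, in a richer dictionary, all such projections cost strictly less than $1$.

### B. Existence of a dictionary

An *$\epsilon$-net* of the unit sphere of a subspace is a finite subset of that sphere which comes within Euclidean distance $\epsilon$ of each of its points.

**Theorem 1.** *Let $0<\epsilon<1-\kappa$. Every dictionary $\mathbf D$ that contains an $\epsilon$-net of the unit sphere of each $\mathcal W_i$ has the **D**-SDP. Each net can be chosen with at most $(1+2/\epsilon)^{\delta_{\max}}$ points.*

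The dictionary of [1] consists of such nets for $\epsilon=(1-\kappa)/(\sqrt{\delta_{\max}}+1)$, together with an orthonormal basis of each subspace. By Theorem 1, it has the **D**-SDP and at most

$$N=\left(\left(1+\frac{2(\sqrt{\delta_{\max}}+1)}{1-\kappa}\right)^{\delta_{\max}}+\delta_{\max}\right)L$$

atoms. This is exactly [1, Theorem 2].

*Proof:* The size bound is the standard volume count. Take unit vectors at mutual distances greater than $\epsilon$ in a subspace of dimension $\delta$. The balls of radius $\epsilon/2$ around them are disjoint and lie in a ball of radius $1+\epsilon/2$, so there are at most $(1+2/\epsilon)^\delta$ such vectors. A largest such family is an $\epsilon$-net, since otherwise it could be extended.

We turn to the **D**-SDP, and fix $\mathcal W=\mathcal W_i$. Its net spans it, because a unit vector of $\mathcal W$ orthogonal to the net would be at distance $\sqrt2>\epsilon$ from the net. The cost is thus a norm on $\mathcal W$, and attains a maximum $M>0$ on the unit sphere of $\mathcal W$, say at $\mathbf u$. By scaling, $\|\mathbf v\|_{\mathbf D}\le M\|\mathbf v\|_2$ for all $\mathbf v\in\mathcal W$. Choosing an atom $\mathbf d\in\mathcal W$ within $\epsilon$ of $\mathbf u$, we get

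$$M\le\|\mathbf d\|_{\mathbf D}+\|\mathbf u-\mathbf d\|_{\mathbf D}\le1+\epsilon M. \tag{1}$$

Hence $\kappa M<(1-\epsilon)M\le1$.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$. It fixes the atoms in $\mathcal W$. Any other atom lies in a different subspace, so $\|\Pi\mathbf d_j\|_2^2=\langle\mathbf d_j,\Pi\mathbf d_j\rangle\le\kappa\|\Pi\mathbf d_j\|_2$. Its projection therefore has length at most $\kappa$ and cost at most $\kappa M$. If $\mathbf c$ is an ℓ₁ code of $\mathbf x\in\mathcal W$, then $\mathbf x=\Pi\mathbf x=\sum_jc_j\Pi\mathbf d_j$, and so

$$\sum_j|c_j|=\|\mathbf x\|_{\mathbf D}\le\sum_{j:\,\mathbf d_j\in\mathcal W}|c_j|+\kappa M\sum_{j:\,\mathbf d_j\notin\mathcal W}|c_j|. \tag{2}$$

Since $\kappa M<1$, the last sum is zero. ∎

## IV. Related work

The use of nets and the idea of projecting the wrong atoms onto $\mathcal W$ come from Fawzi and Frossard [1]. A similar projection step appears in Tropp's analysis of basis pursuit [4]. In [1], each projected atom is split into a component along a net point and an orthogonal residual. The residuals are expanded in an orthonormal basis, the new coefficients are collected and bounded, and the proof ends with the inequality $\kappa/\sqrt{1-\epsilon^2}+\sqrt{\delta_{\max}}\,\epsilon<1$. Eq. (1) replaces all of this. The residual is itself a vector of $\mathcal W$, so its cost is controlled by the constant being estimated, and no representation of it has to be found. The bases and the factor $\sqrt{\delta_{\max}}$ disappear as a result.

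The closest later work is by You and Vidal [3, Theorem 1]. They show that detection holds on $\mathcal W$ when the angular covering radius of its atoms and their negatives is smaller than the angle between $\mathcal W$ and the other atoms. Together with the volume count, this implies Theorem 1, so the wider range of $\epsilon$ in our statement is not new. Their direct proof [3, Section III-B] has four ingredients:

1. a theorem of Elhamifar and Vidal [5], which reduces detection to comparing two ℓ₁ programs, one over the atoms in $\mathcal W$ and one over the others;
2. strong duality for the first program;
3. a lemma expressing the circumradius of a polar body through the covering radius;
4. a lower bound for the second program by Hölder's inequality.

In our proof, Eq. (1) takes the place of the second and third ingredients, and Eq. (2) takes the place of the first and fourth. No auxiliary program, dual vector or separating hyperplane is needed. Dual certificates and inradii were used earlier for subspace clustering by Soltanolkotabi and Candès [6]. Necessary and sufficient conditions for detection, in dual and in nullspace form, are given in [7] and [8].

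The individual tools are classical. The cost is the Minkowski functional of the symmetric convex hull of the atoms. It is used in this setting in [6], and its worst-case value serves to select exemplars in [9]. The volume count is [10, Lemma 5.2], which is also Lemma 1 of [1]. The self-bounding step (1) is the usual way to estimate an operator norm on a net [10, Lemma 5.3]. Our contribution is the observation that this step, applied to the coding cost and followed by (2), proves the whole detection property.

## V. Discussion and open questions

The shorter argument loses nothing against duality, since it also reaches the threshold of [3]. Assume only that each unit vector $\mathbf u\in\mathcal W$ has $|\langle\mathbf u,\mathbf d\rangle|>\kappa$ for some atom $\mathbf d\in\mathcal W$. These atoms again span $\mathcal W$. Take the maximizer $\mathbf u$ and such an atom, and change the sign of $\mathbf u$ if necessary so that $t=\langle\mathbf u,\mathbf d\rangle-\kappa\in(0,1]$. Then

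$$\|\mathbf u-t\mathbf d\|_2^2=1-2\kappa t-t^2<(1-\kappa t)^2.$$

Using $t\mathbf d$ in place of $\mathbf d$ in (1) gives $M<t+(1-\kappa t)M$. Thus $\kappa M<1$, and (2) applies unchanged.

The argument does not depend on convexity either. For $0<p<1$, define the cost as the minimum of $\sum_j|c_j|^p$ over all representations. It is subadditive and homogeneous of degree $p$. Its supremum $M$ on the unit sphere of $\mathcal W$ is finite, as one sees by expanding in a basis of net points. Eq. (1), applied to every unit vector, gives $M\le1+\epsilon^pM$. Eq. (2) holds with $|c_j|^p$ and $\kappa^pM$ in place of $|c_j|$ and $\kappa M$. Every global ℓₚ minimizer therefore detects the correct subspace when $\epsilon^p+\kappa^p<1$.

All these dictionaries have size exponential in $\delta_{\max}$. Fawzi and Frossard asked whether this is unavoidable for ℓ₁ coding, and we do not settle that question. Eq. (2) only needs the projections of the wrong atoms to cost less than $1$. It would be interesting to know when a dictionary adapted to the given subspaces can achieve this without covering their spheres.
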